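# A Short Convergence Proof for a Class of Factorized Quasi-Newton Methods for Nonlinear Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the local and superlinear convergence theorem of Xu, Ma and Kong for factorized quasi-Newton methods with unit steps. As in that theorem, the Jacobian and the Hessian are Lipschitz continuous at a solution with positive definite Hessian, and the initial point and matrix are sufficiently accurate. The parameters of the class may form any bounded sequence, so the convex class is included. It is proved that one nonnegative quantity decreases at each iteration by at least half the square of the ratio of successive errors. Boundedness of the matrices, linear convergence and superlinear convergence all follow from this inequality.

## 1. Introduction

The subject of this paper is the local minimization of

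$$f(x)=\tfrac12\, r(x)^Tr(x), \tag{1}$$

where $r:R^n\to R^m$, $m\ge n$, is twice continuously differentiable. If $A(x)$ is the Jacobian of $r$, the gradient and the Hessian of $f$ are

$$g(x)=A(x)^Tr(x),\qquad G(x)=A(x)^TA(x)+\sum_{i=1}^m r_i(x)\nabla^2r_i(x). \tag{2}$$

Write $A_k$, $r^{(k)}$ and $g^{(k)}$ for the values at an iterate $x^{(k)}$. A factorized quasi-Newton method with unit steps computes

$$x^{(k+1)}=x^{(k)}-B_k^{-1}g^{(k)},\qquad B_k=(A_k+L_k)^T(A_k+L_k), \tag{3}$$

and then updates the $m\times n$ matrix $L_k$. It stops if $g^{(k)}=0$.

Yabe and Takahashi [13] introduced BFGS-like and DFP-like updates for $L_k$. Xu, Ma and Kong [12] extended them to a one-parameter class. Their main result, Theorems 4.2 and 4.3 of [12], is the local and superlinear convergence of this class. Yabe and Yamaki [14] obtained similar results.

The proof in [12] follows the scheme of Broyden, Dennis and Moré [2]. A bounded deterioration estimate is derived from two inequalities quoted from Griewank and Toint [5]. An induction with a geometric series then gives linear convergence. A further argument, for which the reader is referred to [5], shows that $B_k$ becomes accurate along the steps. Finally the theorem of Dennis and Moré [4] is applied.

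Other analyses are available for ordinary quasi-Newton methods. Stachurski [10] treats the Broyden class with bounded parameters. Byrd and Nocedal [3] give a short trace and determinant argument for BFGS, in which summability of the errors must be established beforehand. An [1] has recently given a compact local argument of this kind for a BFGS variant. For the convex class, explicit rates are due to Rodomanov and Nesterov [9], who use the trace and determinant, and to Jin and Mokhtari [6], who estimate DFP and BFGS separately in the Frobenius norm. In [1,6,9] too, linear convergence is proved first and superlinear convergence needs a second argument.

Here these stages are replaced by one inequality. In coordinates in which $G(x^*)=I$ at the solution $x^*$, put

$$V_k=\|B_k-I\|_F^2+\mu\|x^{(k)}-x^*\|,\qquad q_k=\frac{\|x^{(k+1)}-x^*\|}{\|x^{(k)}-x^*\|}. \tag{4}$$

Under the assumptions below, and for bounded parameters, we find a constant $\mu>0$ such that

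$$V_{k+1}+\tfrac12q_k^2\le V_k \tag{5}$$

whenever $V_k$ is small. Hence $\sum q_k^2\le 2V_1$ if $V_1$ is small. Every $q_k$ is then small, which is linear convergence, and $q_k\to0$, which is superlinear convergence.

Several ingredients are known. The Pythagorean estimate in the Frobenius norm is classical [2,4]. Comparison with the update for an exact secant pair is used in [5]. The product form in section 2 is a known form of the Broyden class; see [11]. A sum of a matrix error and an iterate error is used for greedy methods in [8]. The quantity $\sqrt{V_1}$ has a counterpart in the rate for Broyden's method found in [7]. The contribution of this paper is the proof through (5), with a single short estimate for the whole class.

The updating formulae are recalled and put in product form in section 2. The normalization $G(x^*)=I$ is justified in section 3. Inequality (5) and the convergence theorems are proved in section 4. No result from the references is used in the proofs.

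Throughout, $\|\cdot\|$ is the 2-norm and $\|\cdot\|_F$ is the Frobenius norm. The point $x^*$ is a local minimizer of (1), and the assumptions are those of [12]:

**(A1):** There are constants $L_G$ and $L_A$ such that, for all $x$ near $x^*$,

$$\|G(x)-G(x^*)\|\le L_G\|x-x^*\|,\qquad \|A(x)-A(x^*)\|\le L_A\|x-x^*\|.$$

**(A2):** $G(x^*)$ is positive definite.

## 2. Factorized Quasi-Newton Updating Formulae

We omit the index $k$ on quantities used within one iteration. Let $\delta=x^{(k+1)}-x^{(k)}$, and let $\gamma$ be either of the two vectors considered in [12]:

$$\gamma=g^{(k+1)}-g^{(k)}, \tag{6}$$

$$\gamma=(A_{k+1}-A_k)^Tr^{(k+1)}+A_{k+1}^TA_{k+1}\delta. \tag{7}$$

Set

$$L^\#=A_{k+1}+L_k,\qquad B^\#=(L^\#)^TL^\#,\qquad s=\delta^TB^\#\delta,\qquad t=\delta^T\gamma .$$

The class of updates, formula (33) of [12], is

$$L_{k+1}=L_k+\frac{a-d}{t}L^\#\delta\gamma^T+\frac bt L^\#(B^\#)^{-1}\gamma\gamma^T-\frac cs L^\#\delta\delta^TB^\#, \tag{8}$$

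where the real parameters satisfy

$$a^2s+2abt+b^2\gamma^T(B^\#)^{-1}\gamma=t,\qquad ads=bct,\qquad c+d=1. \tag{9}$$

We regard $d$ as the free parameter. It may change with $k$, subject to

$$|1-d^2|\le K \tag{10}$$

for a fixed $K\ge1$. The BFGS-like and DFP-like updates have $d=0$ and $d=1$. The convex class is $d^2\le1$, and it satisfies (10) with $K=1$.

**Lemma 2.1.** *Suppose that $B^\#$ is positive definite and $t>0$. Then (9) has a real solution for every $d$, and every solution gives*

$$B_{k+1}=(I-\delta p^T)^TB^\#(I-\delta p^T)+\frac{\gamma\gamma^T}{t},\qquad p=\frac cs B^\#\delta+\frac dt\gamma . \tag{11}$$

*Proof:* Since $c+d=1$, we have $p^T\delta=1$, and the second equation of (9) says that $(a,b)=\lambda(c/s,d/t)$ for some $\lambda$. Put

$$h=L^\#\big(a\delta+b(B^\#)^{-1}\gamma\big)=\lambda L^\#(B^\#)^{-1}p .$$

The first equation of (9) says that $h^Th=t$, that is, $\lambda^2p^T(B^\#)^{-1}p=t$. This is solvable because $p\ne0$. Adding $A_{k+1}$ to (8) gives

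$$A_{k+1}+L_{k+1}=L^\#(I-\delta p^T)+h\gamma^T/t .$$

Multiply this matrix on the left by its transpose. The cross terms vanish, because $h^TL^\#(I-\delta p^T)=\lambda p^T(I-\delta p^T)=0$. The remaining terms are (11). ∎

## 3. Invariance

We check the invariance observed in [12]. Let $T$ be nonsingular, change variables to $y=Tx$, and replace $L_k$ by $L_kT^{-1}$. Then $A$, $g$ and $B_k$ become $AT^{-1}$, $T^{-T}g$ and $T^{-T}B_kT^{-1}$. Hence $\delta$ becomes $T\delta$, $L^\#$ becomes $L^\#T^{-1}$, and either choice of $\gamma$ becomes $T^{-T}\gamma$. The equations (9) are unchanged, and every term of (8) is multiplied on the right by $T^{-1}$. So the transformed method generates $Tx^{(k)}$ and $L_kT^{-1}$.

By (A2) we may take $T=G(x^*)^{1/2}$. This preserves (A1), with other constants. As in [12], we therefore state the results under the normalization

$$G(x^*)=I. \tag{12}$$

Returning to the original variables multiplies each $q_k$ by at most $\kappa=\|T\|\|T^{-1}\|$. Thus the rates below also hold in the original Euclidean norm if the initial neighbourhoods are chosen for $\theta/\kappa$ in place of $\theta$.

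## 4. Convergence Properties

In this section the method is (3), (8), (9), with $\gamma$ given by (6) or (7), and $V_k$ and $q_k$ are defined by (4).

**Lemma 4.1.** *Suppose that (A1), (A2), (10) and (12) hold. There is $\mu>0$, depending only on the problem and on $K$, with the following property. If $x^{(k)}\ne x^*$ and $V_k\le(4K)^{-2}$, then the $k$-th iteration is well defined, the eigenvalues of $B_k$ and $B_k^\#$ lie in $[\frac12,\frac32]$, and*

$$V_{k+1}+\tfrac12q_k^2\le V_k .$$

*Proof:* Write $E=B_k-I$, $e=x^{(k)}-x^*$ and $\varepsilon=\|e\|$. Assume for now that

$$\|E\|_F\le\frac1{4K},\qquad 0<\varepsilon\le\varepsilon_0 , \tag{13}$$

where $\varepsilon_0$ is sufficiently small. Both $\varepsilon_0$ and the constants in $O(\cdot)$ depend only on the problem and on $K$. We choose $\mu$ at the end.

*The step.* The eigenvalues of $B_k$ lie in $[\frac34,\frac54]$. By (A1),

$$g^{(k)}=\int_0^1G(x^*+\tau e)e\,d\tau=e+O(\varepsilon^2).$$

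So $\delta$ is defined and $0<\|\delta\|\le\frac43\varepsilon+O(\varepsilon^2)$. Since $g^{(k)}=-B_k\delta$,

$$x^{(k+1)}-x^*=e+\delta=-E\delta+O(\varepsilon^2).$$

With $u=\delta/\|\delta\|$, this gives

$$q_k\le\tfrac43\|Eu\|+O(\varepsilon). \tag{14}$$

In particular $q_k\le\frac13+O(\varepsilon)\le\frac12$.

*The update.* The segment from $x^{(k)}$ to $x^{(k+1)}$ lies within distance $\varepsilon$ of $x^*$. On it, $G=I+O(\varepsilon)$ and $A=A(x^*)+O(\varepsilon)$. Consequently

$$B^\#=B_k+O(\varepsilon),\qquad \gamma/\|\delta\|=u+O(\varepsilon). \tag{15}$$

The first relation holds because $L^\#=A_k+L_k+O(\varepsilon)$ and $\|A_k+L_k\|^2\le\frac54$. For (6), the second follows by integrating $G$ along the segment. The vector (7) differs from (6) by

$$A_{k+1}^TA_{k+1}\delta-A_k^T(r^{(k+1)}-r^{(k)}).$$

Each of these two terms is $A(x^*)^TA(x^*)\delta+O(\varepsilon\|\delta\|)$, so (15) holds for (7) as well.

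By (15), the eigenvalues of $B^\#$ lie in $[\frac12,\frac32]$ and $t\ge\frac12\|\delta\|^2$. Thus Lemma 2.1 applies. Put

$$P=I-uu^T,\qquad z=PEu=PB_ku,\qquad \sigma=u^TB_ku\ge\tfrac34,$$

so that $B_ku=\sigma u+z$. The parameters $c$ and $d$ are bounded by (10), and $c+d=1$. Hence (15) gives

$$I-\delta p^T=P-\frac c\sigma uz^T+O(\varepsilon),\qquad \frac{\gamma\gamma^T}{t}=uu^T+O(\varepsilon).$$

Substitution in (11) yields $B_{k+1}=PB_kP-(2c-c^2)zz^T/\sigma+uu^T+O(\varepsilon)$. Since $2c-c^2=1-d^2$, this says that

$$B_{k+1}-I=PEP-\frac{1-d^2}{\sigma}zz^T+O(\varepsilon). \tag{16}$$

*The decrease.* Let $w=\|PEP\|_F$. The three terms of $E=PEP+uz^T+Euu^T$ are orthogonal in the Frobenius inner product, so

$$\|E\|_F^2=w^2+\|z\|^2+\|Eu\|^2 . \tag{17}$$

In particular $Kw\le\frac14$ and $K\|z\|\le\frac14$. From (16) and (14) we obtain

$$\|B_{k+1}-I\|_F^2\le\big(w+\tfrac43K\|z\|^2\big)^2+O(\varepsilon)\le w^2+\big(\tfrac23+\tfrac19\big)\|z\|^2+O(\varepsilon),$$

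$$\tfrac12q_k^2\le\tfrac89\|Eu\|^2+O(\varepsilon).$$

Add these inequalities and compare with (17). For some $C$ depending only on the problem and on $K$,

$$\|B_{k+1}-I\|_F^2+\tfrac12q_k^2\le\|E\|_F^2+C\varepsilon . \tag{18}$$

Now take $\mu=\max\{2C,1/\varepsilon_0\}$. Then the hypotheses of the lemma imply (13). Since $q_k\le\frac12$,

$$\mu\|x^{(k+1)}-x^*\|\le\tfrac12\mu\varepsilon\le\mu\varepsilon-C\varepsilon .$$

Adding this to (18) completes the proof. ∎

The two convergence theorems now follow by summation. They carry the same numbers as in [12].

**Theorem 4.2.** *Suppose that (A1), (A2), (10) and (12) hold, and let $\mu$ be as in Lemma 4.1. Given $\theta\in(0,1)$, put $\rho=\min\{1/(4K),\theta/\sqrt2\}$ and choose any $\Delta\in(0,\rho)$. If*

$$\|x^{(1)}-x^*\|\le\frac{\rho^2-\Delta^2}{\mu},\qquad \|(A_1+L_1)^T(A_1+L_1)-I\|_F\le\Delta, \tag{19}$$

*then the method is well defined, it can stop only at $x^*$, and*

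$$\sum_k q_k^2\le\theta^2 . \tag{20}$$

*In particular, $\|x^{(k+1)}-x^*\|\le\theta\|x^{(k)}-x^*\|$ at every iteration. Moreover, $\|B_k\|$, $\|B_k^{-1}\|$, $\|B_k^\#\|$ and $\|(B_k^\#)^{-1}\|$ never exceed $2$.*

*Proof:* By (19), $V_1\le\rho^2\le(4K)^{-2}$. Lemma 4.1 shows that $V_k$ does not increase, so the lemma applies for as long as $x^{(k)}\neq x^*$. This gives well-definedness and the matrix bounds. Summing (5) gives $\sum_kq_k^2\le2V_1\le\theta^2$. ∎

**Theorem 4.3.** *Under the conditions of Theorem 4.2, either the method reaches $x^*$ in finitely many steps or*

$$\lim_{k\to\infty}\frac{\|x^{(k+1)}-x^*\|}{\|x^{(k)}-x^*\|}=0 .$$

*Furthermore, at every iteration,*

$$\|x^{(k+1)}-x^*\|\le\Big(\frac{\theta}{\sqrt k}\Big)^{k}\|x^{(1)}-x^*\| . \tag{21}$$

*Proof:* The terms of the convergent series (20) tend to zero. The inequality of arithmetic and geometric means gives $q_1^2\cdots q_k^2\le(\theta^2/k)^k$, which is (21). ∎

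The shorter proof does not require a more accurate initial matrix. Condition (65) of [12] restricts the matrix radius to at most $\theta/(2+2\theta)$. This is less than $\min\{1/4,\theta/\sqrt2\}$, so for the convex class every matrix radius allowed there is allowed in (19). In both papers the radius for $x^{(1)}$ involves an unspecified constant that depends on the problem.

## 5. Conclusion

The convergence theorem of Xu, Ma and Kong has been proved under its original assumptions, for both choices of $\gamma$ and for all bounded parameter sequences. The argument rests on the decomposition (17). Up to $O(\varepsilon)$, its first two terms bound the next squared matrix error, and its third term bounds $\frac12q_k^2$. The remainder is absorbed by the decrease of $\mu\|x^{(k)}-x^*\|$.

The proof needs no separate analysis of BFGS and DFP, no inverse or determinant updating formula, no preliminary summation of the errors, and no Dennis–Moré theorem. It also gives the explicit local rate (21), which has the form known for ordinary quasi-Newton methods [6,7,9].
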